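# How Much Text Does LLM Attribution Need? A Sharp Threshold for Two Lists of Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor must decide whether a text came from a list $\mathcal A$ of non-sanctioned language models or a list $\mathcal B$ of sanctioned ones. We determine how much text this takes under the assumptions of Radvand, Duenyas and Tewari: nonzero token probabilities are at least $\epsilon$, and opposing candidates differ by $\gamma$ nats per token. For long lists with $|\mathcal A|\ge|\mathcal B|$, and with either $\gamma$ or $\epsilon$ small, the threshold is
$$\frac{\log|\mathcal A|+\kappa\log|\mathcal B|}{\gamma}.$$
Here $\kappa$ is the largest possible ratio between the two directions of Kullback–Leibler (KL) divergence, about $\log(1/\epsilon)$ for small $\epsilon$. Just below the threshold there are lists on which every test is nearly blind. Just above it, a new training-free test succeeds on all lists. No fixed function of the candidates' log-perplexities attains the threshold in general.

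## 1. Introduction

An organization that approves some Large Language Models (LLMs) and bans others must sometimes decide which group wrote a document. Both groups can be very large, because a model run with a different prompt or temperature is a different source. An unseen prompt of $s$ tokens from a vocabulary of size $K$ multiplies the number of candidates by $K^s$.

Radvand, Duenyas and Tewari (2025), henceforth RDT, give a test for this problem: choose the list that contains the candidate of smallest log-perplexity. Write $L=\log(1/\epsilon)$ and suppose $|\mathcal A|\ge|\mathcal B|$. To guarantee error $\delta$, their Proposition 1 requires a length of order at least $(L/\gamma)^2\log(|\mathcal A|/\delta)$. They identify the text length and the two list sizes as the quantities a manager controls.

**What remains open?** RDT's lower bound concerns one model against one other model. It does not say how length must grow with the lists, whether the dependence on $\epsilon$ is real, or whether log-perplexities are the right statistics. The following example shows that two lists interact.

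**Example 1 (two halves).** Texts consist of $2k$ bits, and each list is indexed by $\{0,1\}^k$. Candidate $A_u$ spells out $u$, flipping each bit with probability $\epsilon$, and then tosses $k$ fair coins. Candidate $B_v$ tosses $k$ fair coins and then spells out $v$ in the same way. Every opposing pair has KL divergence about $kL/2$ in both directions. Yet a uniformly chosen member of either list writes a uniformly random text, so no test beats guessing.

**Main contributions.**

*An information inequality.* Theorem 1 bounds the disagreement between two random candidates by the information that the next token carries about their identities. This replaces the union bound over pairs.

*A statistical test.* Theorem 2 converts the inequality into a finite-sample test. Its false-positive guarantee needs no separation assumption.

*Matching lower bounds.* Theorem 3 shows that the test's leading term is exact for long lists when $\gamma$ or $\epsilon$ is small. Proposition 1 shows that it is optimal up to universal constants for lists of every size.

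*Limits of log-perplexity.* Every fixed function of the log-perplexities can lose a factor approaching $e/(e-1)$ in RDT's setting, and approaching $2$ for closely related models (Proposition 2). RDT's own rule can lose a factor of order $L$ (Example 2).

Section 2 discusses related work and Section 3 fixes the model. Sections 4–6 state the results, and Section 7 concludes. Proofs are in the appendices.

## 2. Literature review

**Pairwise tests.** The classical approach to finite lists combines the two-hypothesis exponents of Chernoff (1952) and Hoeffding (1965) with a union bound. This already improves RDT's guarantee. The resulting tests are fixed functions of the log-perplexities, so Proposition 2 shows that no sharper analysis of them reaches our threshold.

**One list against one source.** The soft-covering lemma (Wyner 1975, Han and Verdú 1993) describes when a mixture over a codebook imitates one given law. Merhav (2026) derives testing exponents for this problem, and Li et al. (2026) obtain logarithmic list costs for watermark attribution. The term $\log|\mathcal A|/\gamma$ is the cost familiar from this literature. Our lower bound applies soft covering to both lists and borrows the rare-pulse device of Verdú (1990). To our knowledge, the two-list threshold, and the inequality showing that no other construction is harder, are new.

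**Testing by betting.** Vovk (2009, Theorem 2) shows that if two forecasters disagree, a gambler can profit against at least one of them. Our test extends this principle to two lists with the optimal overhead. We choose the bets by a potential-and-minimax argument in the style of Rakhlin et al. (2012). Sason and Verdú (2016) study the asymmetry of KL divergence under bounded likelihood ratios.

## 3. Problem Setup and Notation

The vocabulary $\mathcal X$ has $K\ge2$ tokens. A model $M$ draws token $Y_n$ from a distribution $p_n^M$ that may depend on the entire prefix. The auditor sees $Y_1,\dots,Y_N$ and has white-box access to every candidate. We write $D$, $H$ and $I$ for KL divergence, entropy and mutual information, in nats. $\mathrm{Ber}(p)$ is a distribution on two fixed tokens, 0 and 1.

**Admissible pairs.** Fix $\epsilon\in[0,1/2)$ and $L\in(0,\infty)$. A pair of distributions $(P,Q)$ is *admissible* if they have the same support, and on that support $P,Q\ge\epsilon$ and $|\log(P/Q)|\le L$. Define
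$$\kappa=\sup\Big\{\frac{D(P\|Q)}{D(Q\|P)}:\ (P,Q)\text{ admissible},\ P\ne Q\Big\}.$$

**Assumption 1.** At every reachable prefix, $(p_n^A,p_n^B)$ is admissible for all $A\in\mathcal A$ and $B\in\mathcal B$.

**Assumption 2.** For all $A\in\mathcal A$ and $B\in\mathcal B$, almost surely,
$$\sum_{n\le N}D(p_n^A\|p_n^B)\ge N\gamma\quad\text{and}\quad\sum_{n\le N}D(p_n^B\|p_n^A)\ge N\gamma .$$

We call the case $L=\log(1/\epsilon)$ the *RDT setting*. The ratio bound is then automatic, and these are RDT's Assumptions 1 and 2 with $\gamma=\epsilon_1$. Common support is their convention that cross-entropies are finite. Smaller values of $L$ describe closely related models. No separation is assumed within a list, and repeats are allowed.

**Hypotheses.** The null is that a member of $\mathcal B$ wrote the text, and the alternative is that a member of $\mathcal A$ did. Type I and Type II errors are maxima over the respective lists. Put
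$$a=\log|\mathcal A|,\qquad b=\log|\mathcal B|,\qquad G=a+\kappa b .$$
The problem is symmetric, so we take $a\ge b$. Let $N^*$ be the least integer such that, for every $N\ge N^*$, all lists of these sizes that satisfy the assumptions admit a test with both errors at most $\delta$.

## 4. Information inequalities

For $\theta\in(0,1)$, set
$$\mu=\frac{1+L}{\theta}+\kappa,\qquad \nu=\kappa\Big(\frac1\theta-1\Big).$$

**Lemma 1.** *Let $P$ and $Q$ have the same support, and let $W$ be any distribution on that support.*

*(a) We have $1\le\kappa\le1+L$. In the RDT setting, also $\kappa\ge L-\log L-2$.*

*(b) If $P\le e^{2L}Q$, then $(1-\theta)D(P\|Q)\le D(W\|Q)+\big(\frac{1+L}{\theta}-1\big)D(W\|P)$.*

*(c) If $(P,Q)$ is admissible, then $(1-\theta)D(P\|Q)\le\kappa D(W\|P)+\nu D(W\|Q)$.*

**Theorem 1.** *Fix a prefix at which Assumption 1 holds. Let $(A,B,Y)$ have any joint law $\pi$, where $A\in\mathcal A$, $B\in\mathcal B$ and $Y$ lies in the common support. Then*
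$$(1-\theta)\,\mathbb E D(p^A\|p^B)\le I(A;Y)+\kappa I(B;Y\mid A)+\mu\,\mathbb E D(\pi_{Y|A}\|p^A)+\nu\,\mathbb E D(\pi_{Y|B}\|p^B).$$

*Proofs.* See Appendix A.

Suppose that both forecasts are correct, meaning $\pi_{Y|A}=p^A$ and $\pi_{Y|B}=p^B$. Letting $\theta\to0$ gives
$$\mathbb E D(p^A\|p^B)\le I(A;Y)+\kappa I(B;Y\mid A).$$
Thus two correct candidates can disagree only if the text reveals who they are. A text can reveal at most $a$ nats about $A$ and $b$ nats about $B$, which explains the quantity $G$.

## 5. Statistical test

Before reading $Y_n$, the test assigns each candidate $M$ a *rival* forecast $R_n^M$, a positive distribution on the common support. The evidence against $M$ is
$$V_n(M)=\sum_{s\le n}\log\frac{R_s^M(Y_s)}{p_s^M(Y_s)} .$$
The rivals are chosen jointly, using the array and potential
$$S_n(A,B)=(1-\theta)\sum_{s\le n}D(p_s^A\|p_s^B)-\mu V_n(A)-\nu V_n(B),$$
$$\Phi(S)=\log\sum_{A\in\mathcal A}\Big(\sum_{B\in\mathcal B}e^{S(A,B)/\kappa}\Big)^{\kappa}.$$
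Let $S_n^y$ be the value that $S_n$ takes if $Y_n=y$. The test picks rivals that minimize $\max_y\Phi(S_n^y)$ over $y$ in the common support, breaking ties by a fixed rule. This is a convex program.

**Lemma 2.** *Under Assumption 1, the minimum is attained and is at most $\Phi(S_{n-1})$.*

Put $T=2(1+L)\log(1/\delta)$ and $\theta=\sqrt T/(\sqrt{G+T}+\sqrt T)$. The test rejects the null if
$$V_N(B)\ge\log(1/\delta)\qquad\text{for every }B\in\mathcal B .$$

**Theorem 2.** *Under Assumption 1, the Type I error is at most $\delta$ for every $N$. If Assumption 2 also holds and*
$$N\gamma\ge\big(\sqrt{G+T}+\sqrt T\big)^2,$$
*then the Type II error is at most $\delta$.*

*Proofs.* See Appendix B.

The test does not need to know $\gamma$, and it evaluates the candidates only on prefixes of the audited text.

**Managerial implications.** The two lists have different worst-case prices. To leading order, doubling the longer list adds $(\log2)/\gamma$ tokens, while doubling the shorter list adds $\kappa$ times as many. An organization that cannot observe how outside models were prompted therefore gains much from logging the prompts and settings of its own. The next section shows that this asymmetry is unavoidable.

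## 6. Lower Bounds

**Theorem 3.** *Let $\eta\in(0,1)$, and suppose that one of the following holds.*

*(i) The separation $\gamma$ is sufficiently small given $\epsilon,L,K,\eta$.*

*(ii) We are in the RDT setting, $\gamma<\log K$, and $\epsilon$ is sufficiently small given $\gamma,K,\eta$.*

*Then for all sufficiently large $a$ and all $b\le a$, there are a length $N\ge(1-\eta)G/\gamma$ and lists satisfying Assumptions 1–2 on which the two errors of every test sum to at least $1-\eta$.*

*Proof.* See Appendix C.1.

Theorems 2 and 3 together give the main result.

**Corollary 1.** *Fix $\delta<1/2$ and $0<\eta<1-2\delta$. Under (i) or (ii), for all sufficiently large $|\mathcal A|$ and all $|\mathcal B|\le|\mathcal A|$,*
$$1-\eta\ \le\ \frac{\gamma N^*}{\log|\mathcal A|+\kappa\log|\mathcal B|}\ \le\ 1+\eta .$$

For short lists, the confidence term also matters.

**Proposition 1.** *In the RDT setting with $\epsilon\le1/4$ and $\gamma,\delta\le1/8$, for all list sizes,*
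$$\frac1{50}\ \le\ \frac{\gamma N^*}{\log|\mathcal A|+L\log(|\mathcal B|/\delta)}\ \le\ 17 .$$

*Proof.* See Appendix C.2.

A *perplexity rule* is a possibly randomized function of the candidates' log-perplexities. It may depend on all numerical parameters, but not otherwise on the models. Examples are RDT's test, versions with a shifted threshold, and ratios of mixture likelihoods with fixed weights.

**Proposition 2.** *Suppose that one of the following holds.*

*(i) $0<c<4/(2+L)$.*

*(ii) $0<c<e/(e-1)$, and we are in the RDT setting with $K\ge3$ and $\epsilon$ sufficiently small.*

*Then for every $\eta>0$ there are arbitrarily large list sizes with the following property. For all sufficiently small $\gamma$, at length $N=\lfloor cG/\gamma\rfloor$, the worst-case Type I and Type II errors of every perplexity rule sum to at least $1-\eta$. The worst cases are over lists satisfying Assumptions 1–2.*

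*Proof.* See Appendix C.3.

RDT's own rule can lose much more.

**Example 2 (certain false accusation).** In the RDT setting, let $\mathcal B=\{B\}$ and index $\mathcal A$ by $u\in\{0,1\}^k$.

- On tokens $n\le k$, $B$ is a fair coin and $A_u$ gives probability $1-\epsilon$ to $u_n$.
- On the next $k-1$ tokens, every $A_u$ is a fair coin and $B$ is $\mathrm{Ber}(\epsilon)$.
- On any remaining tokens, all models are fair coins.

For every text, the candidate that matches the first $k$ bits has likelihood ratio at least $2(1-\epsilon)>1$ against $B$. So RDT's test has Type I error one. Assumption 2 holds whenever
$$2k-1\le N\le\frac{k-1}{\gamma}\Big(\frac12-\epsilon\Big)\log\frac{1-\epsilon}{\epsilon}.$$
The upper limit is of order $La/\gamma$, whereas Theorem 2 needs $(1+o(1))a/\gamma$ tokens as $k\to\infty$.

For instance, take $k=1000$, $\gamma=1$, $\epsilon=10^{-16}$ and $\delta=0.01$. RDT's guarantee asks for more than $10^8$ tokens, and their test still fails with certainty at 18,000. Theorem 2 needs 2,600.

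## 7. Conclusion

In the worst case, each nat of uncertainty in the longer list costs one nat of separation, and each nat in the shorter list costs $\kappa$. The exact constant remains open when neither $\gamma$ nor $\epsilon$ is small, and when $T$ is comparable to $G$. Our test, like RDT's, enumerates the candidates, so the results concern text length and not running time.

## References

Chernoff H (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.

Cover T, Thomas J (2006) *Elements of Information Theory*, 2nd ed. Wiley.

Cuff P (2013) Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59.

Han TS, Verdú S (1993) Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.

Hoeffding W (1965) Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.

Li X, Gao Z, Feng X, Jiang J, Sui Y, Hu J (2026) Watermark forensics for generative models: An information-theoretic perspective. arXiv:2607.13003.

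Merhav N (2026) Soft covering through the lens of hypothesis testing. arXiv:2605.19573.

Palomar D, Verdú S (2008) Lautum information. *IEEE Trans. Inform. Theory* 54.

Prokhorov YV (1952) A local theorem for densities. *Dokl. Akad. Nauk SSSR* 83.

Radvand T, Duenyas I, Tewari A (2025) A training-free method for LLM text attribution. arXiv:2501.02406.

Rakhlin A, Shamir O, Sridharan K (2012) Relax and randomize: From value to algorithms. *NeurIPS*.

Sason I, Verdú S (2016) $f$-divergence inequalities. *IEEE Trans. Inform. Theory* 62.

Sion M (1958) On general minimax theorems. *Pacific J. Math.* 8.

Verdú S (1990) On channel capacity per unit cost. *IEEE Trans. Inform. Theory* 36.

Vovk V (2009) Merging of opinions in game-theoretic probability. *Ann. Inst. Statist. Math.* 61. arXiv:0705.0372.

Wyner A (1975) The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

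## Appendix A. Information inequality proofs

### A.1. Proof of Lemma 1

Put $X=\log(P/Q)$, $\phi(x)=e^{-x}-1+x$ and $\bar\phi(x)=1-(1+x)e^{-x}$. Since $\mathbb E_Pe^{-X}=1$,
$$D(P\|Q)=\mathbb E_P\phi(X),\qquad D(Q\|P)=\mathbb E_P\bar\phi(X).$$

*Part (a).* Admissibility is symmetric, so $\kappa\ge1$. For $x\le0$, comparing power series gives $\phi(x)\le\bar\phi(x)$. For $x\ge0$, the inequality $\phi(x)\le(1+x)\bar\phi(x)$ rearranges to $1+x+x^2/2\le e^x$. Hence $\kappa\le1+L$.

The lower bound in the RDT setting is trivial if $L<2$. Otherwise take $P=\mathrm{Ber}(p)$ with $p=1/L$, and $Q=\mathrm{Ber}(\epsilon)$. Then $D(P\|Q)\ge p(L-\log L-1)$ and $D(Q\|P)\le-\log(1-p)\le p/(1-p)$. Their ratio is at least $L-\log L-2$.

For the other parts, let $\psi(t)=\log\sum_yP(y)^{1-t}Q(y)^t$ and $P_t=P^{1-t}Q^te^{-\psi(t)}$ for $t\in[0,1]$. Then
$$(1-t)D(W\|P)+tD(W\|Q)=D(W\|P_t)-\psi(t)\ge-\psi(t).\tag{1}$$

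*Part (b).* For $x\le0$, the power series gives $\phi(tx)\le t^2\phi(x)$. For $x\ge0$, the bound $e^{-x}\ge(2-x)/(2+x)$ gives $\phi(x)\ge x^2/(2+x)$. So for $0\le x\le2L$,
$$\phi(tx)\le t^2x^2/2\le t^2(1+L)\phi(x).$$
Therefore
$$-\psi(t)\ge1-\mathbb E_Pe^{-tX}=tD(P\|Q)-\mathbb E_P\phi(tX)\ge t\big(1-t(1+L)\big)D(P\|Q).$$
Take $t=\theta/(1+L)$ in (1) and divide by $t$.

*Part (c).* We have $-(1-t)L\le\psi(t)\le0$. It follows that $P_t\ge\epsilon$ and $e^{-L}\le P_t/P\le e^L$ on the support, so $(P,P_t)$ is admissible.

Let $F(t)=D(P\|P_t)=tD(P\|Q)+\psi(t)$. Then $D(P_t\|P)=tF'(t)-F(t)$, and the definition of $\kappa$ gives $F\le\kappa(tF'-F)$. Thus $F(t)/t^{1+1/\kappa}$ is nondecreasing, and $F(t)\le t^{1+1/\kappa}D(P\|Q)$. By concavity of $t^{1/\kappa}$,
$$-\psi(t)\ge t(1-t^{1/\kappa})D(P\|Q)\ge\frac{t(1-t)}{\kappa}D(P\|Q).$$
Take $t=1-\theta$ in (1) and multiply by $\kappa/\theta$. ∎

### A.2. Proof of Theorem 1

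We split the disagreement at the conditional average of $p^A$ given $B$. Only one of the two pieces has to be reversed, and only that piece pays the factor $\kappa$.

For a random distribution $Z$ and a fixed distribution $Q$,
$$\mathbb E D(Z\|Q)=\mathbb E D(Z\|\mathbb EZ)+D(\mathbb EZ\|Q).\tag{2}$$
Write
$$u=\mathbb E D(\pi_{Y|A}\|p^A),\quad v=\mathbb E D(\pi_{Y|B}\|p^B),\quad\bar p=\mathbb Ep^A,\quad\bar p_B=\mathbb E[p^A\mid B].$$
Applying (2) conditionally on $B$, first with $Q=p^B$ and then with $Q=\bar p$, gives
$$\mathbb E D(p^A\|p^B)=\mathbb E D(p^A\|\bar p_B)+\mathbb E D(\bar p_B\|p^B)\le\mathbb E D(p^A\|\bar p)+\mathbb E D(\bar p_B\|p^B).\tag{3}$$

*Step 1: the first term.* Comparing through any member of $\mathcal B$ shows that $p^A\le e^{2L}\bar p$. By (2) and joint convexity of $D$,
$$\mathbb E D(\pi_{Y|A}\|\bar p)=I(A;Y)+D(\pi_Y\|\bar p)\le I(A;Y)+u.$$
Lemma 1(b) with $W=\pi_{Y|A}$ now yields
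$$(1-\theta)\,\mathbb E D(p^A\|\bar p)\le I(A;Y)+\frac{1+L}{\theta}\,u.$$

*Step 2: the second term.* The pair $(\bar p_B,p^B)$ is admissible, because admissibility with a fixed $p^B$ is preserved by averaging. Also $\pi_{Y|B}=\mathbb E[\pi_{Y|A,B}\mid B]$. Joint convexity, followed by (2) conditionally on $A$, gives
$$\mathbb E D(\pi_{Y|B}\|\bar p_B)\le\mathbb E D(\pi_{Y|A,B}\|p^A)=I(B;Y\mid A)+u.$$
Lemma 1(c) with $W=\pi_{Y|B}$ yields
$$(1-\theta)\,\mathbb E D(\bar p_B\|p^B)\le\kappa I(B;Y\mid A)+\kappa u+\nu v.$$
Substituting both bounds into (3) proves the theorem. ∎

## Appendix B. Statistical test proofs

### B.1. Proof of Lemma 2

The Gibbs variational formula, applied to the inner and then the outer sum, gives
$$\Phi(S)=\max\big\{\mathbb ES(A,B)+H(A)+\kappa H(B\mid A)\big\},\tag{4}$$
where the maximum is over laws of $(A,B)$. Let $R$ denote the collection of rivals. Applying (4) for each $y$ shows that $\max_y\Phi(S_n^y)=\max_\pi g(R,\pi)$, where $\pi$ ranges over laws of $(A,B,Y)$ and
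$$g(R,\pi)=\mathbb ES_n^Y(A,B)+H(A\mid Y)+\kappa H(B\mid A,Y).$$
The function $g$ is continuous, convex in $R$ and concave in $\pi$. Both domains are convex, and that of $\pi$ is compact. Under these conditions Sion's (1958) minimax theorem gives $\inf_R\max_\pi g=\max_\pi\inf_Rg$.

Fix $\pi$. The supremum over rivals of $\mathbb E\log(R^A(Y)/p_n^A(Y))$ is the quantity $u$ of Appendix A.2. The corresponding supremum for $\mathcal B$ is $v$. Hence
$$\begin{aligned}\inf_Rg={}&\big[\mathbb ES_{n-1}(A,B)+H(A)+\kappa H(B\mid A)\big]\\&+\big[(1-\theta)\mathbb E D(p_n^A\|p_n^B)-I(A;Y)-\kappa I(B;Y\mid A)-\mu u-\nu v\big].\end{aligned}$$
The first bracket is at most $\Phi(S_{n-1})$ by (4). The second is nonpositive by Theorem 1.

Finally, $\Phi$ is at least every entry of its argument. So $\max_y\Phi(S_n^y)\to\infty$ when any rival probability tends to zero, and the infimum is attained. ∎

### B.2. Proof of Theorem 2

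The rivals depend only on the prefix, so $e^{V_N(M)}$ has mean one under $M$. Markov's inequality gives
$$\mathbb P_M\{V_N(M)\ge\log(1/\delta)\}\le\delta.\tag{5}$$
Taking $M\in\mathcal B$ proves the Type I bound.

Since $\Phi(S_0)=G$, Lemma 2 shows that on every possible text and for every pair $(A,B)$,
$$(1-\theta)\sum_{n\le N}D(p_n^A\|p_n^B)\le G+\mu V_N(A)+\nu V_N(B).$$
By Assumption 2, the choice of $\theta$ and Lemma 1(a), the left side is at least
$$(1-\theta)\big(\sqrt{G+T}+\sqrt T\big)^2=G+T/\theta\ge G+(\mu+\nu)\log(1/\delta).$$
If the test does not reject, some $B$ has $V_N(B)<\log(1/\delta)$. Then every $A$ has $V_N(A)>\log(1/\delta)$. Applying (5) to the true generator proves the Type II bound. ∎

## Appendix C. Lower bound proofs

We use two elementary facts. First, if a mixture of null laws and a mixture of alternative laws are within $\eta$ in total variation, then the errors of any test sum to at least $1-\eta$. Second, for $0<|z|<1$,
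$$D\big(\mathrm{Ber}\tfrac{1+z}2\,\big\|\,\mathrm{Ber}\tfrac12\big)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}\le\sum_{j\ge1}\frac{z^{2j}}{2j}=D\big(\mathrm{Ber}\tfrac12\,\big\|\,\mathrm{Ber}\tfrac{1+z}2\big).\tag{6}$$

### C.1. Proof of Theorem 3

We refine Example 1 by replacing the spelled-out strings with codewords.

A *channel* is a random distribution $W_U$, taking finitely many values, with mean $M$ and with every $(W_u,M)$ admissible. Put
$$\mathsf I=\mathbb E D(W_U\|M),\qquad\mathsf R=\mathbb E D(M\|W_U),$$
and assume $\mathsf I>0$. The quantity $\mathsf R$ is the lautum information of Palomar and Verdú (2008). For a word $\mathbf u$ of length $n$, let $W_{\mathbf u}$ be the corresponding product law. The next lemma is soft covering, proved by the usual truncation argument (see Cuff 2013).

**Lemma 3.** *Fix a channel and $\zeta\in(0,1)$. There is $n_0$ such that for all $n\ge n_0$ there are $m=\lfloor e^{(1+\zeta)n\mathsf I}\rfloor$ words whose average law is within $\zeta$ of $M^n$ in total variation, and each of which satisfies*
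$$D(W_{\mathbf u}\|M^n)\ge(1-\zeta)n\mathsf I,\qquad D(M^n\|W_{\mathbf u})\ge(1-\zeta)n\mathsf R.$$

*Proof.* Draw all letters independently from the law of $U$. Let $f_{\mathbf u}=W_{\mathbf u}/M^n$, which has mean one at every text, and let $\tau=e^{(1+\zeta/2)n\mathsf I}$. The truncation $f_{\mathbf u}\mathbf 1\{f_{\mathbf u}\le\tau\}$ has variance at most $\tau$ at every text. So the expected $L^1$ distance between the average law and $M^n$ is at most
$$\sqrt{\tau/m}+2\,\mathbb P\{f_{\mathbf U}(\mathbf Y)>\tau\},\qquad\mathbf Y\sim W_{\mathbf U}.$$
This tends to zero by the law of large numbers. So does the expected fraction of words that violate either divergence bound. Fix a draw for which the distance and the fraction sum to at most $\zeta$, and replace each violating word by a good one. ∎

*Step 1: the lists.* Suppose we have two channels, the second marked by primes, with
$$\mathsf R/\mathsf I\ge(1-\eta/2)\kappa,\qquad\mathsf R'\ge\mathsf I',\qquad\gamma<\min\{\mathsf I',(\mathsf I+\mathsf R)/2\}.\tag{7}$$
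Choose $\zeta\le\eta/8$ so that the last inequality still holds when its right side is multiplied by $1-\zeta$. Set
$$n=\Big\lfloor\frac{b}{(1+\zeta)\mathsf I}\Big\rfloor,\qquad n'=\Big\lfloor\frac{a-b}{(1+\zeta)\mathsf I'}\Big\rfloor,$$
replacing either by zero if it is below the corresponding $n_0$. With $\mathbf u,\mathbf v,\mathbf w$ ranging over the words from Lemma 3, define
$$A_{\mathbf u,\mathbf w}=W_{\mathbf u}\otimes M^n\otimes W'_{\mathbf w},\qquad B_{\mathbf v}=M^n\otimes W_{\mathbf v}\otimes(M')^{n'}.$$
These lists satisfy Assumption 1, and their uniform mixtures are within $3\zeta$ of each other. Their sizes are at most $e^a$ and $e^b$, and repeats bring them to full size.

In both directions, every opposing pair has total divergence at least
$$\Gamma=(1-\zeta)\big(n(\mathsf I+\mathsf R)+n'\mathsf I'\big)\ge\gamma(2n+n').$$
We may therefore append common fair coins up to length $N=\lfloor\Gamma/\gamma\rfloor$, and Assumption 2 holds. Moreover,
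$$\Gamma\ge\frac{1-\zeta}{1+\zeta}\Big(a+\frac{\mathsf R}{\mathsf I}\,b\Big)-O(1),$$
where the last term does not depend on $a$ or $b$. Thus $N\ge(1-\eta)G/\gamma$ for large $a$. It remains to arrange (7).

*Step 2: case (i).* For an admissible pair $P\ne Q$, let $W_U=P$ with probability $\rho$ and $W_U=Q$ otherwise. This is a channel. As $\rho\to0$,
$$\mathsf I=\rho D(P\|Q)+O(\rho^2),\qquad\mathsf R=\rho D(Q\|P)+O(\rho^2).$$
So $\mathsf R/\mathsf I$ can be made arbitrarily close to $\kappa$. For the second channel, take $\mathrm{Ber}(1/2\pm x)$ with equal probabilities and $x$ small, and use (6). Then (7) holds for all small $\gamma$.

*Step 3: case (ii).* Use the same first channel with $P=\mathrm{Ber}(\epsilon)$, $Q=\mathrm{Ber}(\rho)$ and $\rho=\eta/8$. For $\epsilon<\rho$,
$$\mathsf I\le\rho D(P\|Q)\le\frac{\rho^2}{1-\rho},\qquad\mathsf R\ge\rho D(M\|P)\ge\rho\big(\rho(1-\rho)L-\log2\big).$$
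As $\epsilon\to0$, we get $\mathsf R\to\infty$ and $\mathsf R/\mathsf I\ge((1-\rho)^2-o(1))\kappa$, using Lemma 1(a).

For the second channel, choose $u\in\mathcal X$ uniformly, give every other token probability $\epsilon$, and give $u$ the rest. Then $\mathsf I'\to\log K>\gamma$ and $\mathsf R'\to\infty$. So (7) holds for all small $\epsilon$. ∎

### C.2. Proof of Proposition 1

Theorem 2 gives $N^*\le1+(2G+4T)/\gamma$. The upper bound follows because $\kappa\le1+L\le2L$.

For the lower bound, let $d_-=D(\mathrm{Ber}\,\epsilon\,\|\,\mathrm{Ber}\frac12)$ and $d_+=D(\mathrm{Ber}\frac12\,\|\,\mathrm{Ber}\,\epsilon)$. By (6), $d_+\ge d_-$. We also have $d_-\ge1/8$ and $d_+\ge L/10$: both hold at $\epsilon=1/4$, and both $d_-$ and $d_+-L/10$ increase as $\epsilon$ decreases from there. Put
$$k_A=\lfloor\log_2|\mathcal A|\rfloor,\qquad k_B=\lfloor\log_2|\mathcal B|\rfloor,\qquad k=\lfloor\log_4(1/(2\delta))\rfloor\ge1.$$
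Use Example 1 with halves of lengths $k_A$ and $k_B$. Append $k$ tokens on which $\mathcal A$ is fair and $\mathcal B$ is $\mathrm{Ber}(\epsilon)$, and $k$ more with the roles exchanged.

The two uniform mixtures are product laws that differ only on the appended tokens. Under both, those tokens are all zero with probability $((1-\epsilon)/2)^k>4^{-k}\ge2\delta$. Hence every test has an error greater than $\delta$.

Since $k_A\ge k_B$, both total divergences are at least
$$\Gamma=k_Ad_-+k_Bd_++k(d_-+d_+)\ge\gamma(k_A+k_B+2k).$$
Padding to length $\lfloor\Gamma/\gamma\rfloor$ shows that $N^*>\Gamma/\gamma$. The bounds $k_A\ge a/2$, $k_B\ge b/2$ and $k\ge\frac15\log(1/\delta)$ complete the proof. ∎

### C.3. Proof of Proposition 2

We build a random null instance and a random alternative instance whose log-perplexity vectors have nearly the same law.

*Step 1: three distributions.* We need an admissible pair $(P,Q)$ and a rational distribution $W$ on its support such that $D(W\|Q)\ge D(W\|P)$ and
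$$D(P\|Q)=D(Q\|P)>c\,\big(D(W\|Q)+\kappa D(W\|P)\big).\tag{8}$$

In case (i), take $P,Q=\mathrm{Ber}(1/2\pm x)$ and $W=\mathrm{Ber}(1/2)$. As $x\to0$, we have $D(P\|Q)\sim8x^2$ and $D(W\|P)=D(W\|Q)\sim2x^2$. Since $\kappa\le1+L$, (8) holds for small $x$.

In case (ii), take
$$P=(x,\epsilon,1-x-\epsilon),\qquad Q=(\epsilon,x,1-x-\epsilon),\qquad W=(w,0,1-w).$$
As $\epsilon\to0$, Lemma 1(a) gives $\kappa\sim L$, so
$$\frac{D(P\|Q)}{D(W\|Q)+\kappa D(W\|P)}\longrightarrow\frac{x}{w+D(\mathrm{Ber}\,w\,\|\,\mathrm{Ber}\,x)}.$$
With $x=ew$ and rational $w\to0$, this limit tends to $e/(e-1)$.

Fix a small $\zeta>0$ and a large $k$ with $kW$ integral. Set
$$|\mathcal A|=\big\lceil e^{k(D(W\|Q)+\zeta)}\big\rceil,\qquad|\mathcal B|=\big\lceil e^{k(D(W\|P)+\zeta)}\big\rceil .$$
By (8), $kD(P\|Q)\ge cG\ge N\gamma$. Let $\lambda=k\,\mathbb E_W\log(P/Q)$, so that $|\lambda|\le kL$.

*Step 2: a lucky candidate.* The two instances begin as follows.

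- The null instance has generator $B_1$ and begins with $|\mathcal A|$ blocks of length $k$. All of $\mathcal B$ uses $Q$. Candidate $A_i$ uses $P$ on block $i$ and $Q$ elsewhere.
- The alternative instance has generator $A_1$ and begins with $|\mathcal B|$ blocks of length $k$. All of $\mathcal A$ uses $P$. Candidate $B_j$ uses $Q$ on block $j$ and $P$ elsewhere.

This stage alone ensures Assumption 2. Under $Q^k$, a block has empirical distribution $W$ with probability at least $(k+1)^{-K}e^{-kD(W\|Q)}$, and likewise under $P^k$ with $P$ in place of $Q$ (Cover and Thomas 2006, Theorem 11.1.4). For large $k$, each instance therefore contains such a block with probability at least $1-\eta/8$.

Call the owner of the first such block *lucky*. Its likelihood ratio to the generator is $e^\lambda$ in the null instance and $e^{-\lambda}$ in the alternative instance.

*Step 3: equalizing the other candidates.* Let $z=e^{-2kL}$. Set $z_*=z$ in the null instance and $z_*=ze^{-\lambda}$ in the alternative instance. After Step 2, every candidate's likelihood ratio $r$ to the generator satisfies $r\ge e^{-kL}\ge z_*$.

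The generator and the lucky candidate now toss fair coins. Every other candidate predicts $\mathrm{Ber}((1+s)/2)$, where $s=\min\{s_0,1-z_*/r\}$ and $r$ is its current ratio. Here $s_0>0$ is small enough for Assumption 1 to hold. Each token multiplies $r$ by $1\pm s$, so $r$ never falls below $z_*$ and stays there once it arrives.

Under the generator, $r$ is a nonnegative martingale, so it converges almost surely. Its increments have size $\min\{s_0r,r-z_*\}$, and $s_0r\ge s_0z_*>0$. Eventually, then, the second term is always the smaller, and the next token 0 sends $r$ exactly to $z_*$. End this stage at a fixed position $n_1$, the same in both instances, by which all these ratios equal $z_*$ with probability at least $1-\eta/8$.

In each instance the following now holds with probability at least $1-\eta/4$. One member of $\mathcal B$ has some likelihood $\ell$, one member of $\mathcal A$ has likelihood $e^\lambda\ell$, and every other candidate has likelihood $z\ell$. Permute each list uniformly at random. Conditional on this event, the two likelihood vectors differ in law only through $\ell$, which takes finitely many values.

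*Step 4: hiding the common level.* On the remaining $N-n_1$ tokens, let all candidates use $\mathrm{Ber}(q_n)$. The $q_n$ are part of the random instance, drawn independently and uniformly from $[\max\{\epsilon,1/4\},1/2]$.

This adds the same variable $Z$ to every log-likelihood. The variable $Z$ is independent of the earlier stages and is a sum of $N-n_1$ i.i.d. bounded variables with a density. Such a sum, once standardized, converges to a normal law in total variation (Prokhorov 1952). As $\gamma\to0$ we have $N\to\infty$, so the total variation distance between any two fixed shifts of $Z$ tends to zero.

For small $\gamma$, the two log-perplexity vectors are therefore within $\eta$ in total variation. The average errors of any perplexity rule over the two random instances sum to at least $1-\eta$, and hence so do its worst-case errors. ∎
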